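# LOWER BOUNDS FOR THE FLEXIBLE RESTARTED FOM(k) ALGORITHM WITH STANDARD INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The worst-case residual bound for flexible restarted FOM(k) with inner tolerance $\varepsilon$ is known to be sharp for specially constructed preconditioners or matrices. We prove that it remains sharp for the five-point Poisson matrix when the inner solver is GMRES, CGNR, SOR or the ILU(0) iteration, stopped as soon as it meets the tolerance. For $\varepsilon\le 1/2$, fine grids and suitable explicit sources with a corner singularity, every outer step is arbitrarily close to the worst case until the relative residual falls below a small power of the mesh width. For the source $1/(x+y)$ and all but finitely many $\varepsilon\in[1/(2\cos\frac{\pi}{k+2}),1)$, the relative residual after one cycle tends to infinity under mesh refinement.

*Mathematics Subject Classification:* 65F10.
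*Key words and phrases:* FFOM, FGMRES, inner iteration, lower bound, breakdown, Poisson equation.

## 1. Introduction

A flexible Krylov subspace method for $Ax=b$, such as the FGMRES of Saad [9], can be preconditioned by another iterative method. At step $j$ this inner solver returns an approximate solution $z_j$ of $Az=v_j$, where $v_j$ is the current Arnoldi vector. Yun [12] analyzed the restarted Galerkin version, FFOM(k), under the condition $\|v_j-Az_j\|\le\varepsilon$. He proved that for $\varepsilon$ below about $0.2477$ there is no breakdown and each step multiplies the residual norm by less than $1/1.8$. He suggested SOR, GMRES, CGNR and BiCGSTAB as inner solvers.

The best bound under this condition alone is due to Güttel and Nyman [2], who built on an inequality of Vuik [11] and of Güttel and Pearson [4]. It gives geometric convergence for $\varepsilon\le1/2$ and allows stagnation for $\varepsilon>1/2$. Their sharpness theorems either choose the $z_j$ adversarially or, for inner GMRES, assemble a nonsymmetric matrix from the desired Arnoldi relation. In [3] they obtain a different bound for preconditioners that stay close to a fixed one. These results leave open whether a better rate or a larger tolerance can be guaranteed for a standard inner solver on a symmetric positive definite matrix, or on an elliptic model problem.

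We show that neither can. Theorem 3.4 gives, for $\varepsilon\le1/2$, a lower bound on the residual ratios of FFOM(k) and FGMRES(k) that is arbitrarily close to the upper bound of [2]. It applies when $b$ is spread thinly over many octaves of the spectrum and the inner solver acts as a low-pass filter. Theorem 3.5 determines the limiting behavior for such $b$ on both sides of the breakdown threshold. Section 4 verifies the hypotheses for the Poisson equation with the sources $(x+y)^{-1-\gamma}$, $\gamma\ge0$ small, and those of Theorem 3.5 for random $b$ and geometrically distributed singular values. For BiCGSTAB with minimal residual smoothing, we construct instead a matrix of order $4k$ on which every cycle attains the bound.

In what follows $A$ is real and nonsingular, arithmetic is exact, and norms are Euclidean. We write $P(s,t]$ for the spectral projector of $(AA^T)^{1/2}$ on $(s,t]$, which is zero if $s\ge t$, and we put $P_t=P(0,t]$. Thus $\|P_tAx\|\le t\|x\|$. For symmetric positive definite $A$ these are the spectral projectors of $A$.

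## 2. FFOM(k) with an inner iteration

Let $0<\varepsilon<1$. The first cycle starts from $x_0=0$, and subscripts count steps within the current cycle.

ALGORITHM 2.1: FFOM(k) with inner tolerance $\varepsilon$

1. Put $r_0=b-Ax_0$ and $v_1=r_0/\|r_0\|$.
2. **for** $j=1,\dots,k$
   - Run the inner solver on $Az=v_j$ from $z=0$. Let $z_j$ be its first iterate with $\|v_j-Az_j\|\le\varepsilon$.
   - Orthogonalize to get $Az_j=\sum_{i\le j+1}h_{ij}v_i$, with orthonormal $v_i$ and $h_{j+1,j}\ge0$.
3. Define $x_j\in x_0+\langle z_1,\dots,z_j\rangle$ by requiring $r_j=b-Ax_j$ to be orthogonal to $v_1,\dots,v_j$.
4. Replace $x_0$ by $x_k$ and return to 1.

Let $H_j$ be the leading $j\times j$ part of $(h_{il})$. If $H_j$ is nonsingular, then $x_j$ is unique and $r_j$ is a multiple of $v_{j+1}$. Otherwise we set $\|r_j\|=\infty$.

The FGMRES iterate minimizes the residual norm over the same affine space. We denote its residual by $g_j$, with $g_0=r_0$. FGMRES(k) restarts from this iterate. By the relations of Brown [1], which depend only on the Hessenberg matrix (see also [2, Proposition 3.1]), $H_j$ is singular exactly when $g_j=g_{j-1}$, and

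$$\|r_j\|^{-2}=\|g_j\|^{-2}-\|g_{j-1}\|^{-2}\qquad\text{if } g_j\neq0. \tag{1}$$

Define

$$c_0=1,\qquad c_j=\sqrt{1-\varepsilon^2/c_{j-1}^2},\qquad \rho_j(\varepsilon)=\frac{\varepsilon}{c_j},\qquad \varepsilon_j=\frac{1}{2\cos\frac{\pi}{j+2}}.$$

If $\varepsilon\le1/2$, then $c_j\ge1/\sqrt2$, and $\rho_j(\varepsilon)$ increases with $j$ to

$$\rho(\varepsilon)=\Big(\tfrac12\big(1-\sqrt{1-4\varepsilon^2}\big)\Big)^{1/2}.$$

If $\varepsilon=1/(2\cos\varphi)>1/2$, then $c_j^2=\varepsilon\sin((j+2)\varphi)/\sin((j+1)\varphi)$. Hence $c_1,\dots,c_j$ are all defined and positive exactly when $\varepsilon<\varepsilon_j$.

The upper bounds in the next lemma are those of [2], written step by step. We repeat the argument because we also need its converse and a bound on the iterates.

LEMMA 2.2. *Let $\varepsilon<\varepsilon_k$, $1\le j\le k$ and $r_{j-1}\ne0$. Then $H_j$ is nonsingular and $\mu_j:=\|g_j\|/\|r_{j-1}\|\le\varepsilon$. If $0\le\varepsilon'\le\min(\mu_1,\dots,\mu_j)$, then*

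$$\rho_j(\varepsilon')\le\frac{\|r_j\|}{\|r_{j-1}\|}\le\rho_j(\varepsilon),\qquad \rho_{j-1}(\varepsilon')\le\frac{\|g_j\|}{\|g_{j-1}\|}\le\rho_{j-1}(\varepsilon). \tag{2}$$

*If $\varepsilon\le1/2$, then $x_j$ and the FGMRES iterate have norms at most $8\max_{i<j}\|x_i\|+4\|r_{j-1}\|\,\|z_j\|$.*

*Proof.* Put $\chi_i=\|g_i\|/\|r_i\|$, and assume inductively that $\chi_{j-1}\ge c_{j-1}$. Note that $c_{j-1}>\varepsilon$. Write $r_{j-1}=\beta v_j$ and $z=\beta z_j$. The vector $e=r_{j-1}-Az$ is the residual of $x_{j-1}+z$, so

$$\|g_j\|\le\|e\|\le\varepsilon\|r_{j-1}\|<\|g_{j-1}\|.$$

Thus $H_j$ is nonsingular. If $g_j=0$, then $r_j=0$ and (2) is trivial. Otherwise (1) gives $\chi_j^2=1-\mu_j^2/\chi_{j-1}^2$. So $\chi_j$ is a decreasing function of each of $\mu_1,\dots,\mu_j$, and $\chi_j\ge c_j$. The two ratios in (2) are $\mu_j/\chi_j$ and $\mu_j/\chi_{j-1}$, which proves (2).

Let $\alpha_i=(e,r_i)/\|r_i\|^2$ for $i<j$. Since the $r_i$ are orthogonal, the Cauchy–Schwarz inequality and (1) give $\sum|\alpha_i|\le\|e\|/\|g_{j-1}\|$. This is at most $1/\sqrt2$ when $\varepsilon\le1/2$. The Galerkin condition shows that

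$$x_j=\frac{x_{j-1}+z-\sum\alpha_ix_i}{1-\sum\alpha_i},$$

and the bound for $x_j$ follows. The FGMRES iterate is $x_j$ if $r_j=0$. Otherwise it is the convex combination of $x_0,\dots,x_j$ with weights proportional to $\|r_i\|^{-2}$. □

It remains to bound $\mu_j$ from below.

## 3. Lower bounds for FFOM(k)

Let $z^{(0)}=0,z^{(1)},\dots$ be the iterates of the inner solver for $Az=v$, and let $e^{(m)}=v-Az^{(m)}$.

DEFINITION 3.1. The solver is *low-pass for $A$ with constant $C$* if, for every $v\ne0$, its residuals tend to or reach zero and there are positive numbers $t_1,t_2,\dots$ with the following properties. With $t_0=\infty$, for every iteration $m\ge1$ and every $K\ge1$,

$$\|z^{(m)}\|\le C\|v\|/t_m, \tag{3}$$

$$\|e^{(m)}-P_{t_m}v\|+\|P(t_m,t_{m-1}/2]v\|\le C\big(\|P(t_m/K,Kt_m]v\|+K^{-1/2}\|v\|\big). \tag{4}$$

Condition (4) says that, up to the part of $v$ near a cutoff $t_m$, the residual is the part of $v$ below the cutoff. It also limits how much of $v$ the cutoff can pass in one iteration.

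LEMMA 3.2. *GMRES is low-pass for every symmetric positive definite $A$, and CGNR is low-pass for every nonsingular $A$. Both statements hold with an absolute constant and for any pattern of inner restarts.*

*Proof.* Consider GMRES first, and let $\nu_w$ denote the spectral measure of a vector $w$. For a polynomial $p$ with $p(0)=1$ and only positive zeros, let $T(p)=-p'(0)$ be the sum of the reciprocals of the zeros. Then

$$1-\lambda T(p)\le p(\lambda)\le1\qquad\text{for } 0\le\lambda\le 1/T(p). \tag{5}$$

In an inner cycle that starts from the residual $w$, the residual polynomials are orthogonal with respect to $\lambda\,d\nu_w$. Their zeros are therefore positive and interlace. Let $q$ be one of them, with smallest zero $\theta$, and write $q=(1-\lambda/\theta)\tilde q$. We use an argument from the regularization theory of conjugate gradients [8, 5]. Orthogonality gives $\int q^2d\nu_w=\int q\tilde q\,d\nu_w$. We have $q\tilde q\le0$ for $\lambda\geq\theta$, and $q\tilde q\le q\le\exp(-\lambda T(q))$ on $[0,\theta]$. Hence

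$$\|q(A)w\|^2\le\int\exp(-\lambda T(q))\,d\nu_w. \tag{6}$$

Write $e^{(m)}=p_m(A)v$, where $p_m$ is the product of the polynomials of all inner cycles so far. Put $T_m=T(p_m)$ and $t_m=1/T_m$. We claim that

$$\|e^{(m)}\|^2\le\int\min(1,t_m/\lambda)\,d\nu_v. \tag{7}$$

In the first cycle this follows from (6). In a later cycle, let $w=p(A)v$ satisfy (7), and write $p_m=qp$, $T=T(p)$ and $T(q)=yT$. By (5) and (6),

$$\|e^{(m)}\|^2\le \exp(-y)\|w\|^2+\int_{\lambda T\le1}\big(\exp(-\lambda Ty)-\exp(-y)\big)\,d\nu_v.$$

Insert (7) for $w$ and put $x=\lambda T$. The resulting integrand is $\exp(-xy)$ for $x\le1$ and $\exp(-y)/x$ for $x>1$. In both cases it is at most $\min(1,1/(x+xy))$. Since $x+xy=\lambda T_m$, this proves (7).

With $t=t_m$, (5) and (7) yield

$$\|e^{(m)}-P_tv\|^2=\|e^{(m)}\|^2+\int_{\lambda\le t}(1-2p_m)\,d\nu_v\le2\int\min\Big(\frac\lambda t,\frac t\lambda\Big)d\nu_v.$$

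This is at most $2\|P(t/K,Kt]v\|^2+2\|v\|^2/K$, which bounds the first term of (4).

The second term vanishes if $T_m\le2T_{m-1}$. Otherwise write $p_m=(1-\lambda/\theta)\tilde p$, where $\theta$ is the smallest zero belonging to the current cycle. Interlacing gives $T(\tilde p)\le T_{m-1}$, so $\theta<2t$. By (5), $|p_m|\ge1/2$ on $(4t,t_{m-1}/2]$, and therefore

$$\|P(4t,t_{m-1}/2]v\|\le2\|e^{(m)}-P_tv\|.$$

This proves (4) for $K\ge4$. For $K<4$ it suffices to note that the left side of (4) is at most $3\|v\|$.

Finally, split $z^{(m)}=A^{-1}(v-e^{(m)})$ at $t$. The lower part has norm at most $\|v\|/t$ by (5), and the upper part at most $2\|v\|/t$. This is (3). Convergence of restarted GMRES for positive definite $A$ is standard.

The residuals of CGNR are those of GMRES for $AA^T$. So (4) holds with $t_m=T_m^{-1/2}$. For singular values $s\le t_m$ we have $0\le(1-p_m(s^2))/s\le1/t_m$, and (3) follows as before. □

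LEMMA 3.3. *Let $A$ be symmetric positive definite with $\|A\|\le8$. Suppose that $M$, $\Lambda\ge1$ and $\beta\ge1/\Lambda$ satisfy*

$$\|M\|\le\Lambda,\qquad M+M^T-A\succeq\Lambda^{-1}I,\qquad\|(M-\beta I)y\|^2\le\Lambda(Ay,y)\ \text{ for all }y.$$

*Then the iteration $z^{(m+1)}=z^{(m)}+M^{-1}e^{(m)}$ is low-pass with a constant depending only on $\Lambda$.*

*Proof.* We have $e^{(m)}=G^mv$ with $G=I-AM^{-1}$. For a complex unit vector $y$, put $\mu=y^*My$, $\alpha=y^*Ay$ and $\zeta=1-\alpha/\mu$. Then $|\mu|\ge1/(2\Lambda)$, so $\|M^{-1}\|\le2\Lambda$. Also

$$1-|\zeta|^2=\alpha(2\operatorname{Re}\mu-\alpha)/|\mu|^2\ge|1-\zeta|/\Lambda^2.$$

For $|\xi|\ge1$ this gives $|\xi-1|\le(1+2\Lambda^2)|\xi-\zeta|$. Since $y^*(\xi I-G)My=\mu(\xi-\zeta)\neq0$, the spectral radius of $G$ is less than one, and

$$|\xi-1|\,\|(\xi I-G)^{-1}\|\le2\Lambda^2(1+2\Lambda^2)\qquad(|\xi|>1).$$

A bounded operator whose resolvent satisfies a bound of this form, called Ritt's condition, has $\sup_m(\|G^m\|+m\|G^m(I-G)\|)<\infty$ [6, 7]. Applying this theorem to direct sums shows that the supremum is bounded in terms of $\Lambda$ alone. The constants implied below depend only on $\Lambda$.

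Take $t_m=1/m$. Then (3) follows from $z^{(m)}=M^{-1}\sum_{l<m}G^lv$. In (4) we may assume $K\ge8$, since the left side is $O(\|v\|)$. Write $v=y+w+u$, with $y=P_{t_m/K}v$ and $w=P(t_m/K,Kt_m]v$. Then $G^mw=O(\|w\|)$, and

$$G^mu=G^m(I-G)MA^{-1}u=O(\|v\|/K),$$

$$\beta(G^my-y)=(G^m-I)(\beta I-M)y-\sum_{l<m}G^lAy=O(K^{-1/2}\|v\|).$$

These estimates bound the first term of (4). The second term is zero for $m\ge2$ and at most $\|w\|$ for $m=1$. □

We can now prove the main lower bound. Its constant does not depend on the order of $A$, on $k$, or on the number of steps.

THEOREM 3.4. *Let $0<\varepsilon'<\varepsilon\le1/2$ and $C\ge1$. There is $\sigma>0$, depending only on $\varepsilon'$, $\varepsilon$ and $C$, with the following property. Suppose that the inner solver is low-pass with constant $C$ and that, for some $\tau>0$,*

$$\|P(t,2t]b\|\le\sigma\big(\|P_tb\|+\tau\|b\|\big)\qquad\text{for all }t>0. \tag{8}$$

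*Then, for every $k$, the inequalities (2) hold at every step of every cycle of FFOM(k) or FGMRES(k) at which $\|r_{j-1}\|\ge\tau\|b\|$.*

*Proof.* Let $\delta\le1/2$ be sufficiently small in terms of $\varepsilon'$, $\varepsilon$ and $C$, and define $\sigma$ by

$$3\sigma\lceil4\log_2(1/\delta)\rceil^{1/2}=\delta.$$

Put $F(t)=\|P_tb\|$. By Lemma 2.2, the steps in question form an initial segment of the run, and it suffices to prove $\mu_j\ge\varepsilon'$ at each of them.

Before such a step, let $r=r_{j-1}$ and $R=\|r\|$, and let $X$ be the largest norm of an FFOM or FGMRES iterate so far. We show inductively that there is $a>0$ with

$$aX\le\delta R,\qquad F(a)\ge0.6R. \tag{9}$$

At the start $X=0$, and we take $a=\|A\|$.

Assume (9). Then $\|P_a(r-b)\|\le\delta R$, so $F(a)\le2R$. By (8), $\|P(s,2s]b\|\le3\sigma R$ for $s\le a$. The choice of $\sigma$ gives

$$\|P(\delta^4s,s]b\|\le\delta R,\qquad\|P(\delta^4s,s]r\|\le2\delta R\qquad(0<s\le a). \tag{10}$$

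In particular,

$$\|P_{\delta^4a}r\|\ge(0.6-2\delta)R. \tag{11}$$

Rescale the inner solve so that its right-hand side is $r$. Let $m$ be its stopping index, and put $t=t_m$ and $t'=t_{m-1}$.

We first show that both cutoffs lie far below $a$. If $t>\delta^3a$, then (3) and (11) give

$$\|e^{(m)}\|\ge\|P_{\delta^4a}r\|-\delta^4a\|z^{(m)}\|\ge(0.6-(2+C)\delta)R>R/2,$$

contrary to the stopping rule. Hence $t\le\delta^3a$. For $K=\delta^{-2}$, the right side of (4) is then at most $3C\delta R$ by (10). Consequently

$$\|P_{t'/2}r\|\le\|P_tr\|+3C\delta R\le R/2+6C\delta R. \tag{12}$$

If $t'>\delta^2a$, this contradicts (11). So $t'\le\delta^2a$, and in particular $m\ge2$.

The right side of (4) is therefore at most $3C\delta R$ at iteration $m-1$ as well. That iteration did not meet the tolerance. Using (10) and (12), we obtain

$$\varepsilon R<\|e^{(m-1)}\|\le\|P_{t'}r\|+3C\delta R\le F(t)+(6C+3)\delta R.$$

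Put $a'=\delta^2t$. By (10),

$$F(a')\ge(\varepsilon-(6C+4)\delta)R.$$

Let $X'$ be the value of $X$ after the step. Lemma 2.2, (3) and $X\le R/t$ give

$$a'X'\le(8+4C)\delta^2R.$$

Hence, for small $\delta$,

$$\|g_j\|\ge\|P_{a'}g_j\|\ge F(a')-a'X'\ge\varepsilon'R,$$

that is, $\mu_j\ge\varepsilon'$.

The next step starts from $r_j$, or from $g_j$ at a restart of FGMRES(k). In either case its residual norm $R'$ lies in $[\varepsilon'R,\sqrt2\,\varepsilon R]$. Since $0.6\sqrt2<1$, the estimates for $F(a')$ and $a'X'$ give (9) for $a'$, $X'$ and $R'$ when $\delta$ is small. □

To treat all tolerances, put

$$\Omega(v)=\sup_{t>0}\|P(t,2t]v\|/\|v\|.$$

THEOREM 3.5. *Consider a sequence of systems $Ax=b$ with $\Omega(b)\to0$, and inner solvers that are low-pass with a common constant. Fix $k$ and $\varepsilon\in(0,1)$.*

*(a) If $\varepsilon<\varepsilon_k$, then in each fixed cycle of FFOM(k), $\|r_j\|/\|r_{j-1}\|\to\rho_j(\varepsilon)$ for $1\le j\le k$.*

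*(b) If $\varepsilon\ge\varepsilon_k$, let $l$ be the least positive index with $\varepsilon\ge\varepsilon_l$. Then $\det H_l\to0$ in the first cycle. Except for a finite set of $\varepsilon$ that depends only on $k$, this cycle also satisfies*

$$\|r_j\|/\|b\|\to\infty,\qquad\|g_j\|/\|g_{l-1}\|\to1\qquad(l\le j\le k).$$

*Proof.* First let $v$ be unit vectors with $\Omega(v)\to0$. If $K\to\infty$ slowly enough, the right side of (4) tends to zero uniformly in $m$. At the stopping index $m$, with $t=t_m$,

$$\varepsilon<\|e^{(m-1)}\|=\|P_{t_{m-1}}v\|+o(1)\le\|P_tv\|+o(1).$$

Together with $\|e^{(m)}\|\le\varepsilon$, this gives

$$e^{(m)}=P_tv+o(1),\qquad\|P_tv\|\to\varepsilon. \tag{13}$$

Normalize $\|b\|=1$. For $0<s\le1$ let $b_s=P_tb$, where $t$ is least with $\|P_tb\|^2\ge s$. Then $s\le\|b_s\|^2\le s+\Omega(b)^2$. Define a linear map $J$ on step functions on $(0,1]$ by $J1_{(0,s]}=b_s$. For fixed step functions $f$ and $f'$,

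- $(Jf,Jf')\to\int_0^1ff'$;
- $\sup_t\|P(t,2t]Jf\|\to0$;
- if $\|P_tb\|^2\to s$, then $P_tJf=J(f1_{(0,s]})+o(1)$.

These statements hold for indicators because the $P_t$ are nested, and they extend by linearity.

We show inductively that $v_j=Jf_j+o(1)$, where $f_1=1$ and $f_1,\dots,f_j$ is an orthonormal basis of the step functions on a partition of $(0,1]$ into $j$ intervals. Each partition arises by splitting one interval of the preceding partition. For $j\ge2$, $f_j$ is the Haar function of the latest split: it is supported on the split interval, is constant on its two pieces, and has mean zero. Let $y_j$ be the integral of $f_j^2$ over the left piece. If the pieces have relative lengths $\theta$ and $1-\theta$, then $y_j=1-\theta$. For $j=1$ we regard $(0,1]$ as the left piece, so $y_1=1$.

Suppose that $v_j=Jf_j+o(1)$. Then $\Omega(v_j)\to0$. There is exactly one $s_j$ with $\int_0^{s_j}f_j^2=\varepsilon^2$. By (13), for the cutoff $t$ of this inner solve, every limit point of $\|P_tb\|^2$ equals $s_j$. Hence

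$$Az_j=J(f_j1_{(s_j,1]})+o(1). \tag{14}$$

If $y_j\ne\varepsilon^2$, then $s_j$ is interior to one of the pieces. So $h_{j+1,j}$ has a positive limit, and the induction continues with the split at $s_j$. Computing the relative lengths gives

$$y_{j+1}=\begin{cases}1-\varepsilon^2/y_j&\text{if }y_j>\varepsilon^2,\\ (1-\varepsilon^2)/(1-y_j)&\text{if }y_j<\varepsilon^2.\end{cases}$$

Both expressions increase with $y_j$ and decrease with $\varepsilon$. Inductively, after finitely many points are removed from $(0,1)$, $y_j$ is a continuous nonincreasing function of $\varepsilon$ on each remaining interval. The equation $y_j=\varepsilon^2$ has at most one solution on each such interval. Thus the induction runs through $j=k$ for all but finitely many $\varepsilon$.

Let $\xi_0=1$ and $\xi_j=\min(s_1,\dots,s_j)$. After $j$ splits, the $j$ functions in (14) are linearly independent and vanish on $(0,\xi_j]$. They therefore span all step functions on the partition that vanish there. Since $b=J1$, it follows that

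$$\|g_j\|^2\to\xi_j. \tag{15}$$

If $\varepsilon<\varepsilon_k$, then $y_j=c_{j-1}^2>\varepsilon^2$ for all $j\le k$, and every split occurs in the leftmost interval. Thus $\xi_j=\xi_{j-1}\varepsilon^2/c_{j-1}^2$. By (1) and (15), $\|r_j\|^2\to\xi_j/c_j^2$, which proves (a) for the first cycle. Since $\Omega(r_k)=\Omega(v_{k+1})\to0$, the argument applies again to the next cycle.

In case (b), $y_l=c_{l-1}^2\le\varepsilon^2$, so $s_l\ge\xi_{l-1}$. The function $1_{(0,\xi_{l-1}]}$ lies in $\langle f_1,\dots,f_l\rangle$ and is orthogonal to the first $l$ functions in (14). So the limit of $H_l$ is singular. For nonexceptional $\varepsilon$, the point $s_l$ lies inside the right piece, and all later splits stay there. Hence $\xi_j=\xi_{l-1}$ for $l\le j\le k$, and (1) and (15) complete the proof. □

## 4. Examples

EXAMPLE 4.1. Discretize $-\Delta u=(x+y)^{-1-\gamma}$ on the unit square, with zero boundary values and $0\le\gamma\le1/2$. Use the five-point formula with $h=1/(N+1)$ and the natural ordering. Up to scalar factors,

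$$A=4I-L-L^T,\qquad L=S_1+S_2,\qquad b_{ij}=(i+j)^{-1-\gamma}\quad(1\le i,j\le N).$$

Here $(S_1y)_{ij}=y_{i-1,j}$ and $(S_2y)_{ij}=y_{i,j-1}$, with zero values outside the grid.

LEMMA 4.2. *For this matrix, SOR with a fixed parameter $\omega\in(0,2)$ and the stationary ILU(0) iteration are low-pass with constants independent of $h$.*

*Proof.* We check the hypotheses of Lemma 3.3. In both cases $\|M\|$ is bounded independently of $h$. Write $\|y\|_A^2=(Ay,y)$. Since $\|S_i\|\le1$,

$$\|(I-S_1)y\|^2+\|(I-S_2)y\|^2\le\|y\|_A^2, \tag{16}$$

and the same holds with $S_i^T$ in place of $S_i$.

For SOR, $M=(4/\omega)I-L$ and $M+M^T-A=(8/\omega-4)I$. With $\beta=4/\omega-2$ we have $M-\beta I=(I-S_1)+(I-S_2)$, and (16) applies.

For ILU(0),

$$M=(D-L)D^{-1}(D-L^T)=A+S_1D^{-1}S_2^T+S_2D^{-1}S_1^T.$$

The diagonal matrix $D$ has entries $d_{ij}=4-1/d_{i-1,j}-1/d_{i,j-1}$, with missing terms omitted. Let $d=2+\sqrt2$, so that $d=4-2/d$. Induction gives $d\le d_{ij}\le4$ and $d_{ij}-d\le5^{1-\min(i,j)}$.

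Put $p=S_1^Ty$ and $q=S_2^Ty$. By (16),

$$((2M-A)y,y)\ge\sum_{i,j}\Big((y_{ij}-p_{ij})^2+(y_{ij}-q_{ij})^2+\frac4{d_{ij}}p_{ij}q_{ij}\Big).$$

Since $1\le4/d_{ij}\le1.2$, the summands are uniformly positive definite forms in $(y_{ij},p_{ij},q_{ij})$. This gives the second hypothesis.

By the Cauchy–Schwarz inequality, $\sum_jy_{ij}^2\le i\|(I-S_1)y\|^2$, and similarly in the other direction. The decay of $d_{ij}-d$ therefore gives $D^{-1}y=y/d+O(\|y\|_A)$. With (16) and $\|Ay\|\le\sqrt8\|y\|_A$, we obtain $My=(2/d)y+O(\|y\|_A)$. This is the third hypothesis. □

LEMMA 4.3. *If $0<\gamma\le1/2$ and $h$ is sufficiently small in terms of $\gamma$, then $b$ satisfies (8) with $\sigma=C_0\sqrt\gamma$ and $\tau=h^\gamma$, where $C_0$ is an absolute constant. If $\gamma=0$, then $\Omega(b)=O(|\log h|^{-1/2})$.*

*Proof.* Here $\lesssim$ and $\gtrsim$ hide absolute constants. The orthonormal eigenvectors of $A$ have entries $2h\sin(ix)\sin(jy)$, where $x=p\pi h$, $y=q\pi h$ and $1\le p,q\le N$. With $\ell=\max(p,q)$, the corresponding eigenvalue lies in $[(2\ell h)^2,(5\ell h)^2]$. By the integral for the gamma function, the coefficient of $b$ is

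$$\hat b_{pq}=\frac{2h}{\Gamma(1+\gamma)}\int_0^\infty s^\gamma\phi_p(s)\phi_q(s)\,ds,$$

where

$$\phi_p(s)=\sum_{i=1}^N\exp(-is)\sin(ix)=\frac{(1-(-1)^p\exp(-s/h))\sin x}{2\cosh s-2\cos x}.$$

We have $0<\phi_p(s)\le5x/(s^2+x^2)$. Thus $\int_0^\infty\phi_p\lesssim1$ and $s^\gamma\phi_q(s)\lesssim y^{\gamma-1}$. By symmetry in $p$ and $q$,

$$0<\hat b_{pq}\lesssim h^\gamma\ell^{\gamma-1}.$$

The interval $(t,2t]$ contains at most $t/h^2$ eigenvalues, and each has $\ell>\sqrt t/(5h)$. Therefore

$$\|P(t,2t]b\|^2\lesssim t^\gamma. \tag{17}$$

If $q/2\le p\le q\le1/(2h)$, then $\phi_p,\phi_q\gtrsim1/y$ on $[y,2y]$, so $\hat b_{pq}\gtrsim h^\gamma q^{\gamma-1}$. For $t\le8$ and $Q=\sqrt t/(6h)$, this gives

$$\|P_tb\|^2\gtrsim h^{2\gamma}\sum_{1\le q\le Q}q^{2\gamma-1}\ge h^{2\gamma}\int_1^Qu^{2\gamma-1}\,du. \tag{18}$$

For $\gamma=0$, the assertion follows from (17) and from (18) with $t=8$.

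For $\gamma>0$, (18) gives $t^\gamma\lesssim\gamma\|P_tb\|^2+h^{2\gamma}$. Taking $t=8$ shows that $\gamma\|b\|^2\gtrsim1$ once $h^\gamma$ is small. By (17),

$$\|P(t,2t]b\|^2\lesssim\gamma\big(\|P_tb\|^2+h^{2\gamma}\|b\|^2\big)$$

for $t\le8$. For $t>8$ the left side is zero. □

COROLLARY 4.4. *Apply Algorithm 2.1 to Example 4.1. Let the inner solver be GMRES or CGNR with any restarts, SOR with fixed $\omega\in(0,2)$, or the stationary ILU(0) iteration.*

*(a) Let $\varepsilon\le1/2$ and $\eta>0$. For each sufficiently small $\gamma>0$, all sufficiently small $h$ and every $k$,*

$$\rho_j(\varepsilon)-\eta\le\frac{\|r_j\|}{\|r_{j-1}\|}\le\rho_j(\varepsilon)$$

*at every step of every cycle at which $\|r_{j-1}\|\ge h^\gamma\|b\|$.*

*(b) For $\gamma=0$, the conclusions of Theorem 3.5 hold as $h\to0$.*

*Proof.* By Dini's theorem, $\rho_j\to\rho$ uniformly on $[0,1/2]$, so the functions $\rho_j$ are equicontinuous there. Choose $\varepsilon'\in(0,\varepsilon)$ with $\rho_j(\varepsilon')\ge\rho_j(\varepsilon)-\eta$ for all $j$. Now apply Theorems 3.4 and 3.5, using Lemmas 3.2, 4.2 and 4.3. □

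For $\varrho<1/\sqrt2$, the largest tolerance that guarantees the factor $\varrho$ at every step and for every $k$ is $\varrho\sqrt{1-\varrho^2}$. It is sufficient by [2]. Corollary 4.4 shows that it is necessary even for the Poisson matrices with any one of these inner solvers. Table 1 compares it with Yun's tolerance.

| factor $\varrho$ | 1/1.5 | 1/1.8 | 1/2 | 1/3 | 1/5 | 1/9 |
|---|---|---|---|---|---|---|
| tolerance in [12] | 0.2425 | 0.2477 | 0.2459 | 0.2160 | 0.1576 | 0.0982 |
| largest tolerance | 0.4969 | 0.4619 | 0.4330 | 0.3143 | 0.1960 | 0.1104 |

TABLE 1: Inner tolerances for a prescribed reduction factor

For the restart length used in [12], $\varepsilon_{20}\approx0.5051$. For $\gamma=0$ and all but finitely many tolerances in $[\varepsilon_{20},1)$, the relative residual after the first cycle of FFOM(20) tends to infinity as $h\to0$.

EXAMPLE 4.5. Let $A$ have singular values $\kappa^{-i/(n-1)}$, $0\le i<n$, and let $b$ be a standard Gaussian vector. Each interval $(2^l,2^{l+1}]$ contains $n_l\le1+n/\log_2\kappa$ singular values. As $n,\kappa\to\infty$,

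$$\mathbb E\sum_l\|P(2^l,2^{l+1}]b\|^4\le3\sum_ln_l^2=o(n^2).$$

Also $\|b\|^2/n\to1$ in probability, and two such intervals cover any $(t,2t]$. Hence $\Omega(b)\to0$ in probability. By passing to almost surely convergent subsequences, the conclusions of Theorem 3.5 hold in probability for inner CGNR. They also hold for inner GMRES if $A$ is symmetric positive definite. For these matrices the worst case is asymptotically the typical case.

EXAMPLE 4.6. Let the inner solver be unpreconditioned BiCGSTAB [10], with the initial residual as shadow vector and with minimal residual smoothing after each iteration. Let $\varepsilon<\varepsilon_k$. As in [2, Theorem 4.2], we prescribe $A$ on auxiliary directions. Here we also close the construction into a periodic orbit.

Take the Hessenberg entries $h_{ij}=\int_{s_j}^1f_if_j$ from the proof of Theorem 3.5(a). They give the residual ratios $\rho_j(\varepsilon)$ and a nonsingular $H_k$, and they satisfy

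$$h_{jj}=\sum_ih_{ij}^2=1-\varepsilon^2.$$

Let $u_1,\dots,u_{2k},w_1,\dots,w_{2k}$ be an orthonormal basis of $\mathbb R^{4k}$. Put $u_{2k+1}=\pm u_1$ and

$$a_j=\sum_ih_{ij}u_i,\qquad a_{k+j}=\sum_ih_{ij}u_{k+i}\qquad(1\le j\le k).$$

The determinant of $a_1,\dots,a_{2k}$ in the basis $u_1,\dots,u_{2k}$ is an affine function of the corner entry $\pm h_{k+1,k}$. Its constant term is $(\det H_k)^2\neq0$. We choose the sign so that the $a_i$ are independent.

With $\theta=\varepsilon/\sqrt{1-\varepsilon^2}$, we can write $a_i=(1-\varepsilon^2)(u_i-\theta n_i)$, where $n_i\in\langle u_1,\dots,u_{2k}\rangle$ is a unit vector orthogonal to $u_i$. Put $p_i=n_i+w_i$. The $u_i$ and $p_i$ form a basis, and we define

$$Au_i=u_i-\theta p_i,\qquad Ap_i=w_i\qquad(1\le i\le2k).$$

The range of $A$ contains every $w_i$ and $a_i$, so $A$ is nonsingular.

For the right-hand side $u_i$, both step lengths of the first BiCGSTAB iteration equal one. The intermediate residual is $\theta p_i$ and the final residual is $\theta n_i$. Smoothing multiplies the iterate by $1-\varepsilon^2$. The solver thus stops after one iteration with $Az=a_i$ and $\|u_i-Az\|=\varepsilon$.

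For $b=u_1$, the Arnoldi bases of successive cycles are alternately $\pm(u_1,\dots,u_{k+1})$ and $\pm(u_{k+1},\dots,u_{2k+1})$. Hence $\|r_j\|/\|r_{j-1}\|=\rho_j(\varepsilon)$ in every cycle. The product $\rho_1\cdots\rho_k$ increases from $0$ to $\infty$ as $\varepsilon$ runs through $(0,\varepsilon_k)$. Lemma 2.2 guarantees convergence when this product is less than one. In this example FFOM(k) fails to converge whenever it is at least one.

## 5. Concluding Remarks

The rate $\rho(\varepsilon)$ and the tolerance $1/2$ of [2] are the limits to which Yun's convergence result can be improved for all restart lengths. We have shown that the limits on residual reduction stay the same for the Poisson matrices with inner GMRES, CGNR, SOR or ILU(0) iterations. In our model examples each inner solve removes a band of frequencies and leaves the lower ones almost untouched, so the earlier search directions do not help with what remains.

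The statements about Examples 4.1 and 4.5 are asymptotic. The constants have not been optimized, and close agreement with the worst case may require grids far finer than those used in practice. These examples also impose no cap on the number of inner iterations. We have not shown that smoothed BiCGSTAB is low-pass, so our result for that solver is confined to Example 4.6.

## References

[1] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput. **12** (1991), 58–78.

[2] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971 (2026).

[3] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045 (2026).

[4] S. Güttel and J. W. Pearson, *fastGMRES: Robust randomized GMRES via flexible GMRES*, arXiv:2506.18408 (2025).

[5] M. Hanke, *Conjugate gradient type methods for ill-posed problems*, Longman, Harlow, 1995.

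[6] Yu. Lyubich, *Spectral localization, power boundedness and invariant subspaces under Ritt's type condition*, Studia Math. **134** (1999), 153–167.

[7] B. Nagy and J. Zemánek, *A resolvent condition implying power boundedness*, Studia Math. **134** (1999), 143–151.

[8] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys. **26** (1986), no. 2, 7–16.

[9] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput. **14** (1993), 461–469.

[10] H. A. van der Vorst, *Bi-CGSTAB: A fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput. **13** (1992), 631–644.

[11] C. Vuik, *New insights in GMRES-like methods with variable preconditioners*, J. Comput. Appl. Math. **61** (1995), 189–204.

[12] J. H. Yun, *Performance analysis of a flexible restarted FOM(k) algorithm*, Bull. Korean Math. Soc. **34** (1997), 667–678.
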